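# The dimension of the set of discrete Chebyshev solutions: a short proof

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $A$ be a real $m\times n$ matrix of rank less than $m$, and let $b\in\mathbb R^m$. Write $\rho$ for the least value of $\|Ax-b\|_\infty$ and $T$ for the set on which it is attained. A minimal linearly dependent set of rows is a *cadre*. A cadre is *maximal* if its equations alone already force the error $\rho$.

The main theorem of de Jong [1, 2.3.2 and 2.3.3] says that $T$ has the same dimension as the set of minimax solutions of the subsystem formed by the union $K$ of the maximal cadres. For $\rho>0$ we prove this, in the explicit form

$$\dim T=n-\operatorname{rank}A(K),$$

where $A(K)$ consists of the rows in $K$. Neither the Haar condition nor full column rank is assumed, and there may be any number of maximal cadres. The hypothesis $\rho>0$ is not written in [1], but it is needed. For $\rho=0$ we show that the formula holds exactly when every row lies in a cadre.

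The proof in [1] uses Gordan's theorem of the alternative, a refinement of Carathéodory's theorem and a five-step contradiction argument. The case of several maximal cadres is only indicated there. The shortest derivation that I know from standard results has three stages:

- (a) Find the rows that are active at a relative interior point of $T$. Compare [2, Theorem 7 and Lemma 16], where the dimension is described through these rows.
- (b) Obtain a relation with the correct signs among all these rows, from Stiemke's theorem or from strict complementarity [3].
- (c) Decompose this relation, keeping the signs, into relations supported on cadres [4, §22].

Here all three stages are replaced by Lemma 1.2.1, whose proof consists in splitting one linear dependence into its positive and negative parts. No separation theorem, duality theorem, decomposition theorem or compactness argument is used, and nothing beyond elementary linear algebra is quoted.

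The ingredients have a history. Lemma 1.1.2 and the reduction of $\rho$ to small subsystems go back to de la Vallée Poussin [5]. Lemma 1.2.1 is a form of Rockafellar's theorem on intervals [4, Theorem 22.6], of which Minty [6] gave an elementary proof. I have not compared Minty's text with the argument below, and I claim no priority for that lemma. The splitting device comes from Radon's proof of Helly's theorem [7], and Helly's theorem was applied to Chebyshev approximation by Rademacher and Schoenberg [8]. Minimal unsolvable systems also replace separation in the work of Conforti, Di Summa and Zambelli [9]; see [10, §10]. The step that I have not seen elsewhere is to take closed intervals on $K$ and open intervals off $K$, which gives the dimension theorem at once.

Sections 1 and 2 contain the whole proof. Section 3 gives a short proof of the other principal result of [1], the finiteness of Descloux's algorithm, under the same rank hypothesis and the same condition (D). Section 4 adds equality constraints.

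## 1.

This section fixes the notation and proves two lemmas.

**1.1.** Let $L=\{1,\dots,m\}$, let $a_i^T$ be the rows of $A$, and put $r_i(x)=a_i^Tx-b_i$. For nonempty $I\subseteq L$, let $A(I)$ be the matrix with rows $a_i^T$, $i\in I$, and let

$$\rho(I)=\inf_x\max_{i\in I}|r_i(x)|,\qquad T(I)=\{x:\max_{i\in I}|r_i(x)|=\rho(I)\}.$$

Thus $\rho=\rho(L)$ and $T=T(L)$. Enlarging $I$ cannot decrease $\rho(I)$. The dimension of a set is that of its affine hull.

**1.1.1. Definition.** A set $C\subseteq L$ is a *cadre* if the family $(a_i)_{i\in C}$ is linearly dependent and all its proper subfamilies are independent. A cadre is *maximal* if $\rho(C)=\rho$.

For a cadre, $A(C)$ has rank $|C|-1$. The nontrivial relation $\sum_{i\in C}\lambda_ia_i=0$ is therefore unique up to a factor, and by minimality no $\lambda_i$ vanishes.

**1.1.2. Lemma.** *Let $C$ be a cadre, with the sign of its relation $\lambda$ chosen so that*

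$$h:=-\sum_{i\in C}\lambda_ib_i\Big/\sum_{i\in C}|\lambda_i|\ \ge 0.$$

*Then $\rho(C)=h$, and $T(C)$ is the nonempty set given by $r_i(x)=h\operatorname{sign}\lambda_i$, $i\in C$.*

**Proof.** Since $A(C)$ has rank $|C|-1$, the vectors $y=(r_i(x))_{i\in C}$ fill the hyperplane $\sum\lambda_iy_i=-\sum\lambda_ib_i$. Its equation can be written

$$\sum_{i\in C}|\lambda_i|\,(h-y_i\operatorname{sign}\lambda_i)=0.$$

If $\|y\|_\infty\le h$, all terms are nonnegative. So the hyperplane has exactly one such point, namely $y_i=h\operatorname{sign}\lambda_i$. ∎

**1.2.** Let $S_1,\dots,S_m$ be nonempty real intervals, not necessarily closed. We say that $x$ *solves* $I$ if $r_i(x)\in S_i$ for all $i\in I$.

**1.2.1. Lemma.** *If every cadre is solvable, then $L$ is solvable.*

**Proof.** Suppose that $J$ is a minimal unsolvable set. Independent rows admit arbitrary residuals, so $J$ contains a cadre $C$. As $C$ is solvable, there is a $j\in J\setminus C$. For each $p\in C\cup\{j\}$, choose $x_p$ solving $J\setminus\{p\}$.

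The $|C|+1$ vectors $(A(C)x_p,\,1)$ lie in a space of dimension $|C|$. Hence there are numbers $c_p$, not all zero, with

$$\sum c_pA(C)x_p=0,\qquad \sum c_p=0.$$

Scale them so that $c_j\le0$ and the positive ones add up to $1$. Then

$$y=\sum_{c_p>0}c_px_p,\qquad z=\sum_{c_p<0}(-c_p)x_p$$

are convex combinations, and $A(C)y=A(C)z$.

Let $i\in J$. If the index $i$ does not occur in the sum for $y$, then $r_i(y)\in S_i$ by convexity. If it does occur, then $i\in C$ and $i$ does not occur in the sum for $z$, so $r_i(y)=r_i(z)\in S_i$. Thus $y$ solves $J$, a contradiction. ∎

## 2.

We turn to the main theorem.

**2.1. Theorem.** *Let $\operatorname{rank}A<m$.*

*(i) $T$ is nonempty, and there is a maximal cadre.*

*(ii) If $\rho>0$ and $K$ is the union of the maximal cadres, then*

$$\dim T=\dim T(K)=n-\operatorname{rank}A(K).$$

**Proof.** (i) Cadres exist because the rows are dependent. Let $h\le\rho$ be the largest value of $\rho(C)$ over all cadres. With $S_i=[-h,h]$ for all $i$, every cadre is solvable by 1.1.2, so $L$ is solvable by 1.2.1. Hence $\rho=h$ and $T\ne\emptyset$.

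(ii) Take

$$S_i=[-\rho,\rho]\quad(i\in K),\qquad S_i=(-\rho,\rho)\quad(i\notin K).$$

A maximal cadre is solvable because it lies in $K$. Any other cadre $C$ is solvable because $\rho(C)<\rho$. So 1.2.1 gives an $x_0\in T$ with

$$|r_i(x_0)|<\rho\quad\text{for all } i\notin K.\tag{$*$}$$

Put $F=x_0+\ker A(K)$. For each maximal cadre $C$ we have $\rho(C)=\rho(K)=\rho$, so $T\subseteq T(K)\subseteq T(C)$. By 1.1.2 the residuals indexed by $C$ are constant on $T(C)$. Consequently

$$T\subseteq T(K)\subseteq F.$$

By $(*)$, all points of $F$ close enough to $x_0$ belong to $T$. The three sets therefore have the same dimension. ∎

**2.2. Corollary** ([1, 2.3.2]). *If $\rho>0$ and there is just one maximal cadre, with $k+1$ elements, then $\dim T=n-k$.*

**Remark.** Let $\rho=0$. Then every cadre is maximal, and $T$ and $T(K)$ are solution sets of linear equations, of dimensions $n-\operatorname{rank}A$ and $n-\operatorname{rank}A(K)$. A row that lies in no cadre is outside the span of the other rows. So the two dimensions agree if and only if $K=L$.

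For example, the three equations $\xi_1=0$, $\xi_1=0$, $\xi_2=0$ in $\mathbb R^2$ have the single cadre $\{1,2\}$, with $\dim T=0$ and $\dim T(K)=1$. Theorem 2.1 and this remark thus cover every case in which the assertion of [1, 2.3.3] is true.

## 3.

This section treats the finiteness theorem [1, 3.4.11]. Assume, as there, that $\operatorname{rank}A=n<m$.

The proof in [1] compares the iteration with that for a perturbed matrix and passes to a limit. We show directly that a linear function decreases. It plays the role of the auxiliary objective in the treatments of degeneracy by Charnes [11] and Wolfe [12].

A *reference* is a set $I$ of $n+1$ indices with $\operatorname{rank}A(I)=n$. Up to a factor its rows have exactly one nontrivial relation $\lambda$, and the support of $\lambda$ is a cadre.

**3.1. The algorithm of Descloux** [13]. We follow [1, 3.4.5], with the update of $\gamma$ as in the proof of [1, 3.4.8] and with one sign absorbed into $\nu$.

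1. Choose a reference $I$.
2. Find its cadre $C$, and $\lambda$ and $h$ as in 1.1.2. For $i\in I\setminus C$ put $\lambda_i=0$ and choose $\gamma_i\ne0$.
3. Put $\sigma_i=\operatorname{sign}\lambda_i$ on $C$ and $\sigma_i=\operatorname{sign}\gamma_i$ on $I\setminus C$. Solve $r_i(x)=h\sigma_i$, $i\in I$. Stop if $\|Ax-b\|_\infty\le h$.
4. Choose $\ell$ with $|r_\ell(x)|>h$, for instance with the largest $|r_\ell(x)|$. Put $\sigma=\operatorname{sign}r_\ell(x)$ and write $\sigma a_\ell=\sum_{i\in I}\nu_ia_i$. Let $N=\max_{i\in I\setminus C}\nu_i/\gamma_i$, with $N=0$ if $I=C$.
5. If $N\le0$, take $s\in C$ maximizing $\nu_s/\lambda_s$, replace $s$ by $\ell$ in $I$, and go to 2.
6. If $N>0$, take $t\in I\setminus C$ with $\nu_t/\gamma_t=N$ and replace $t$ by $\ell$ in $I$. Set $\gamma_\ell=\sigma/N$. Replace each remaining $\gamma_i$ by $\gamma_i-\nu_i/N$, unless this is zero. Go to 3.

The system in step 3 respects the only relation among its rows, so it has a unique solution.

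**3.2. Definition.** The choice in step 2 satisfies *condition (D)* if for each $p\in C$ there is a vector

$$u\equiv\sum_{i\in I\setminus C}\gamma_ia_i\pmod{\operatorname{span}\{a_i:i\in C\}}\tag{$**$}$$

with the following property. When $a_p$ is replaced by $a_p-\varepsilon u$, with $\varepsilon\neq0$ small, any $n$ rows of any reference containing $C$ are independent.

**3.3. Theorem.** *Suppose that (D) holds for each choice in step 2 after which the next exchange is a step 6. Then the algorithm stops after finitely many steps, at a point of $T$.*

**Proof.** *Step 5 increases $h$.* The new set is a reference because $\lambda_s\neq0$. Its relation is

$$\mu_\ell=\sigma,\qquad \mu_i=\frac{\nu_s}{\lambda_s}\lambda_i-\nu_i\quad(i\in I),$$

in which $\mu_s=0$. We have $\mu_i\sigma_i\ge0$ on $C$ by the choice of $s$, and on $I\setminus C$ because $N\le0$. Therefore

$$-\sum\mu_ib_i=\sum\mu_ir_i(x)>h\sum|\mu_i|,$$

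and the new value of $h$ is larger. There are finitely many cadres, and step 6 keeps $C$, so step 5 occurs finitely often.

*A run of steps 6 is finite.* Fix $p$ and $u$ from (D) at the start of the run. Each new set $I'$ is a reference containing $C$, because $\nu_t\ne0$ and $t\notin C$. Adding the zero vector $(\sigma a_\ell-\sum\nu_ia_i)/N$ to $(**)$ gives $(**)$ for $I'$, with the coefficients $\sigma/N$ and $\gamma_i-\nu_i/N$.

None of these coefficients vanishes on $I'\setminus C$. If the one at $q$ did, then $u$ would lie in the span of the $n$ rows indexed by $I'\setminus\{q\}$. These rows include $C$, so their span is a proper subspace. It would contain the perturbed rows too, contrary to (D). Hence $(**)$ persists throughout the run.

Since $\nu_i/\gamma_i\le N$, no remaining $\gamma_i$ changes sign. The next point $x'$ thus has the same residuals as $x$ on $I'\setminus\{\ell\}$, while $r_\ell(x')=h\sigma$. By $(**)$ for $I'$,

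$$u^T(x'-x)=\frac{h-|r_\ell(x)|}{N}<0.$$

Within the run, $x$ is determined by a reference and a choice of signs, so it has finitely many possible values. The run is therefore finite.

On termination, $\|Ax-b\|_\infty\le h\le\rho$, so $x\in T$. ∎

## 4.

Finally we carry Theorem 2.1 over to problems in which some equations must hold exactly.

Let $\operatorname{rank}A<m$, and let $E\subseteq L$ index independent rows. Put $X=\{x:r_i(x)=0\text{ for }i\in E\}$. For $I\not\subseteq E$, let $\tau(I)$ be the infimum over $X$ of $\max_{i\in I\setminus E}|r_i(x)|$. Write $\tau=\tau(L)$, and let $P$ be the corresponding set of minimizers. As in [1, §4.2], a cadre $C$ is now called *maximal* if $C\cup E$ contains no other cadre and $\tau(C)=\tau$.

**4.1. Theorem.** *If $\tau>0$ and $K$ is the union of the maximal cadres, then*

$$\dim P=n-\operatorname{rank}A(K\cup E).$$

**Proof.** Parametrize $X$ by $\ker A(E)$. This gives an unconstrained problem in $n-|E|$ unknowns, whose rows are the functionals $a_i^T$, $i\notin E$, restricted to $\ker A(E)$.

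A relation among the restricted rows indexed by $D$ extends uniquely to a relation among the original rows indexed by $D\cup E$, and every such relation arises in this way. A set contains exactly one cadre if and only if its relations form a one-dimensional space. Hence the cadres of the new problem are the sets $C\setminus E$, where $C$ is the only cadre in $C\cup E$.

The union of the new maximal cadres is therefore $K\setminus E$. Its restricted rows have rank $\operatorname{rank}A(K\cup E)-|E|$. Apply 2.1. ∎

**Remark.** If the only maximal cadre is $C$, with $k+1$ elements, the formula becomes $\dim P=n-k-|E\setminus C|$. This is [1, 4.2.9] for $\tau>0$.
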